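\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\av}[1]{\langle #1\rangle_N}

\title{Finite-sample Bias of the Information Processing Capacity:\\
A Short Proof and the Optimal Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Information Processing Capacity (IPC) of a physical system is measured on finitely many samples, and the measured value is too large on average. For stationary systems, Ramachandran and Massar found that the excess equals $\Delta/N+\mathcal O(N^{-3/2})$, where $N$ is the number of samples and $\Delta\geq0$ is explicit. We give a short and elementary proof. It rests on an inequality that holds for every dataset, and it never expands the inverse of the Gram matrix. The coefficient $\Delta$ appears directly as a variance, and the remainder is bounded explicitly for all $N$. The original statement leaves the necessary integrability implicit. We show that finite fifth moments suffice, and that the statement is false if five is replaced by any smaller exponent.
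\end{abstract}

\section{Introduction}

A physical device used for machine learning turns its inputs into a set of measured signals, which are then combined linearly. The Information Processing Capacity (IPC) \cite{jaeger,dambre} records how well such combinations can reproduce a given function of the inputs. In an experiment, the weights are fitted and evaluated on the same $N$ samples, and this inflates the result. Since one often adds up hundreds of capacities, the size of the effect has to be known accurately.

Ramachandran and Massar \cite{RM} developed the theory of the IPC for stationary systems. Their main theoretical result, on which their estimation algorithms are built, is the expansion \cite[Prop.~5.2]{RM}
\begin{equation}
E[C_N(y,X)]=C(y,X)+\frac{\Delta(y,X)}{N}+\mathcal O(N^{-3/2}),
\label{eq:intro}
\end{equation}
where $C$ and $C_N$ are the true and empirical capacities of the readouts $X$ for the target $y$. They expand the inverse of the empirical Gram matrix in a Neumann series, evaluate the expectations of three terms, and recombine these in an adapted basis to recognize that $\Delta\geq0$.

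Several related derivations exist. Saito \cite{saito} obtained the $1/N$ term for reservoir computers from the central limit theorem, and Luo and Zhu \cite{luo} give the corresponding expansion for the training error of linear regression. In both works the remainder is controlled in probability. The closest to ours is the recent derivation of Kotoku et al.\ \cite[App.~D]{kotoku}, who split the target into its optimal reconstruction and a residual, and then use the Neumann series to extract the leading bias. These calculations identify the coefficient, but a proof of Eq.~\eqref{eq:intro} also requires a bound on the \emph{expectation} of the remainder. The obstacle is that, for every $N$, there can be a positive probability that the empirical Gram matrix is singular or that the Neumann series diverges.

Our first contribution is a proof in which this obstacle does not arise. After splitting off the residual as in \cite{kotoku}, we compare the excess capacity with the squared length of one empirical mean. The two are quadratic forms in the Gram matrix and in its square, so that no inverse is involved. The proof needs no series, limit theorem, concentration inequality or lower bound on eigenvalues, and the only moments it evaluates are variances.

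Some of the ideas have precedents in statistics. Deterministic inequalities for the least-squares weights, in terms of the deviation of the Gram matrix, are developed in \cite{kuchibhotla}. Using a crude bound on a statistic to dispose of atypical samples is classical \cite[Sec.~27.7]{cramer}. Our last step is an inequality of Rosenthal type \cite{rosenthal}, which we prove directly by removing one sample, as is done in Stein's method \cite{stein}.

Our second contribution is to determine how much integrability Eq.~\eqref{eq:intro} requires. Only square integrability is stated in \cite{RM}, although the calculation there involves moments of degree eight. Our proof uses fifth moments, and an example shows that no smaller exponent works. We also obtain the series in $1/N$ to all orders. This covers, in particular, bounded readouts with an arbitrary square integrable target.

\section{Principles}

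We recall the setting of \cite{dambre,RM}. Nothing in this section is new.

\subsection{Model of a stationary system}

An input $u$, drawn from a distribution $p(u)$, produces $K$ readouts $X=(X_1,\dots,X_K)^T$, which may also depend on noise. A target $y$ is a nonzero element of the Hilbert space $\mathcal H$ of square integrable functions of $u$. The readouts are square integrable as well. We write $\mathcal X$ for their span, and collect an orthonormal basis of $\mathcal X$ in a vector $\tilde X$. The residual $r=P^\perp_{\mathcal X}(y)$ is the component of $y$ orthogonal to $\mathcal X$. Thus
\begin{equation}
E[\tilde X\tilde X^T]=\mathbb I,\qquad E[\tilde Xr]=0,\qquad y-r\in\mathcal X .
\label{eq:ortho}
\end{equation}
For vectors and matrices alike, $a\cdot b$ is the sum of the products of corresponding entries, and $|a|=\sqrt{a\cdot a}$.

\subsection{Information Processing Capacity}

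The capacity for the target $y$ is
\begin{equation}
C(y,X)=1-\frac{\min_W E[(y-W^TX)^2]}{E[y^2]}
=1-\frac{E[r^2]}{E[y^2]}=\frac{|E[\tilde Xy]|^2}{E[y^2]} .
\label{eq:C}
\end{equation}
The last two expressions show that $0\leq C\leq1$. If $\{y_l\}$ is an orthonormal basis of $\mathcal H$, Parseval's identity applied to the components of $E[\tilde X\mid u]$ gives
\[
\sum_l C(y_l,X)=E\bigl|E[\tilde X\mid u]\bigr|^2
=\dim\mathcal X-E\bigl|\tilde X-E[\tilde X\mid u]\bigr|^2 .
\]
The total capacity is therefore $\dim\mathcal X\leq K$ for noiseless readouts, and is strictly smaller otherwise, see \cite{dambre,hu,RM}.

\section{Finite number of samples}

Let $\av{\cdot}$ denote the average over $N$ independent and identically distributed samples, and put $R_N=\av{Xy}$ and $G_N=\av{XX^T}$. As in \cite[Prop.~5.2]{RM}, the normalization $E[y^2]$ is taken to be known, so that the empirical capacity is
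\begin{equation}
C_N(y,X)=\frac{R_N^TG_N^{+}R_N}{E[y^2]}
=\frac{\av{y^2}-\min_W\av{(y-W^TX)^2}}{E[y^2]} .
\label{eq:CN}
\end{equation}
Here $G_N^+$ is the Moore--Penrose inverse. The proof below uses only the second expression.

\subsection{Leading bias}

\begin{proposition}
\label{prop:main}
Suppose that the readouts and the target have finite fifth moments. Then there is a constant $M$, depending only on their joint distribution, such that for every $N\geq1$
\begin{equation}
\left|E[C_N(y,X)]-C(y,X)-\frac{\Delta(y,X)}{N}\right|\leq\frac{M}{N^{3/2}},
\label{eq:main}
\end{equation}
where
\begin{equation}
\Delta(y,X)=\frac{E\bigl[\bigl(\sum_i\tilde X_i^2\bigr)\bigl(P_{\mathcal X}^\perp(y)\bigr)^2\bigr]}{E[y^2]}\geq0 .
\end{equation}
\end{proposition}

We make two comments on the statement. (i) Neither $N\gg K$ nor the invertibility of any Gram matrix is assumed. (ii) If $C(y,X)=0$ then $r=y$, and the Cauchy--Schwarz inequality gives $\Delta\leq(E|\tilde X|^4\,E[y^4])^{1/2}/E[y^2]$. This is the bound behind the threshold used in \cite{RM} to discard spurious capacities.

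\begin{proof}
Rescale the target so that $E[y^2]=1$.

\emph{Step 1: the bias is the part of the residual that gets fitted.}
Put $\tilde G_N=\av{\tilde X\tilde X^T}$ and $s=\av{\tilde Xr}$, and let $v$ be any minimizer of $\av{(r-v^T\tilde X)^2}$. Then $\tilde G_Nv=s$, and the minimum equals $\av{r^2}-t$, where
\[
t=v^T\tilde G_Nv,\qquad 0\leq t\leq\av{r^2}.
\]
Because $y-r\in\mathcal X$, fitting $y$ leaves the same error as fitting $r$, that is, $\av{y^2}-C_N=\av{r^2}-t$. Moreover, $s$ is the mean of $N$ independent centered vectors. Taking expectations,
\begin{equation}
E[C_N]=C+E[t],\qquad E|s|^2=\frac{\Delta}{N}.
\label{eq:exact}
\end{equation}

\emph{Step 2: $t$ is close to $|s|^2$.}
Define the centered random matrix $D$ and the deviation $\delta$ by
\[
D=\begin{pmatrix}\tilde X\tilde X^T-\mathbb I&\tilde Xr\\ r\tilde X^T&r^2-E[r^2]\end{pmatrix},
\qquad \delta=|\av{D}| .
\]
Reading off the blocks, we have $|s|\leq\delta$ and $\av{r^2}\leq1+\delta$, and each eigenvalue $\lambda\geq0$ of $\tilde G_N$ satisfies $|\lambda-\lambda^2|\leq\delta\lambda$. Hence
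\begin{equation}
\bigl|t-|s|^2\bigr|=\bigl|v^T(\tilde G_N-\tilde G_N^2)v\bigr|\leq\delta\,t .
\label{eq:self}
\end{equation}
If $\delta\leq1/2$, this gives $t\leq2|s|^2\leq2\delta^2$. If $\delta>1/2$, then $t\leq1+\delta\leq6\delta^2$. So $t$ and $|s|^2$ always lie in $[0,6\delta^2]$. Together with Eq.~\eqref{eq:self}, this shows that for every dataset
\begin{equation}
\bigl|t-|s|^2\bigr|\leq6\,\delta^2\min(1,\delta).
\label{eq:key}
\end{equation}

\emph{Step 3: averaging over datasets.}
Let $\mu(a)=\min(1,|a|)$ and $\psi(a)=\mu(a)\,a$. Since $\mu$ is $1$-Lipschitz and $\mu(b)\leq|b|^{1/2}$,
\[
|\psi(a+b)-\psi(a)|\leq|a|\,|\mu(a+b)-\mu(a)|+|b|\,\mu(a+b)\leq2|a||b|+|b|^{3/2}.
\]
Write $\av{D}=a+b$, where $b=D(1)/N$ is the contribution of the first sample. Then $a$ is independent of $D(1)$, so $E[D(1)\cdot\psi(a)]=0$. Also $(E|a|)^2\leq E|a|^2\leq E|D|^2/N$. Using the symmetry between the samples,
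\begin{align*}
E[\delta^2\min(1,\delta)]&=E\bigl[\av{D}\cdot\psi(\av{D})\bigr]
=E\bigl[D(1)\cdot\bigl(\psi(a+b)-\psi(a)\bigr)\bigr]\\
&\leq N^{-3/2}\Bigl(2\,(E|D|^2)^{3/2}+E|D|^{5/2}\Bigr).
\end{align*}
With Eqs.~\eqref{eq:exact} and \eqref{eq:key}, this proves Eq.~\eqref{eq:main} with $M=12\,(E|D|^2)^{3/2}+6\,E|D|^{5/2}$. This constant is finite because $D$ is quadratic in $(X,y)$.
\end{proof}

The proof of Eq.~\eqref{eq:intro} is now complete. The next two subsections concern the later terms of the expansion and the role of the hypothesis.

\subsection{Higher orders}

In \cite{RM}, Eq.~\eqref{eq:intro} is presented as the beginning of a series in $1/N$, whose further terms are not derived. The same approach yields the whole series.

\begin{proposition}
\label{prop:series}
Suppose that $E[|X|^p(1+y^2)]<\infty$ for all $p>0$, as is the case for bounded readouts and any $y\in\mathcal H$. Then there are constants $c_2,c_3,\dots$ such that, for every integer $m\geq2$,
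\[
E[C_N(y,X)]=C(y,X)+\frac{\Delta(y,X)}{N}+\sum_{j=2}^{m-1}\frac{c_j}{N^j}+\mathcal O(N^{-m}).
\]
\end{proposition}

\begin{proof}
We keep the notation of the previous proof. Step 1 is unchanged. Put $B=\mathbb I-\tilde G_N$. The polynomial identity $\lambda-\lambda^2\sum_{j=0}^{2m-1}(1-\lambda)^j=\lambda(1-\lambda)^{2m}$ gives, in place of Eq.~\eqref{eq:self},
\begin{equation}
0\leq t-\sum_{j=0}^{2m-1}s^TB^js\leq|B|^{2m}\,t\leq|B|^{2m}\av{r^2}.
\label{eq:higher}
\end{equation}

The expectation of a product of $k$ entries of $\av{D}$ is a polynomial in $1/N$ of size $\mathcal O(N^{-k/2})$, provided the moments involved are finite. To see this, expand the product over $k$-tuples of sample indices. A tuple in which some index occurs exactly once contributes zero. Every other pattern of coincidences has $d\leq k/2$ distinct indices, and contributes a constant times $N(N-1)\cdots(N-d+1)/N^k$.

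In the sum and in the last member of Eq.~\eqref{eq:higher}, $r$ occurs with total degree at most two, so all the moments involved are finite. The cases $k=2m$ and $k=2m+1$ show that the last member has expectation $\mathcal O(N^{-m})$. The case $k=j+2$ shows that $E[s^TB^js]$ is a polynomial in $1/N$ of size $\mathcal O(N^{-1-j/2})$. For $j=0$ it equals $\Delta/N$. The claim now follows from Eq.~\eqref{eq:exact}.
\end{proof}

The series has to be read as an asymptotic one. For example, let $u$ be uniform on $[-1,1]$, let the single readout be the indicator function of $|u|<1/2$, and let $y=\operatorname{sign}(u)$. Averaging over the signs gives $E[C_N]=(1-2^{-N})/N$, whereas the series reduces to $1/N$.

\subsection{Optimality of the moment condition}

Square integrability alone does not imply Eq.~\eqref{eq:intro}, even when $\Delta$ is finite. In fact the exponent in Prop.~\ref{prop:main} cannot be lowered at all.

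\begin{proposition}
\label{prop:sharp}
For every $2\leq p<5$, there exist a single readout and a target with finite $p$-th moments for which $\Delta(y,X)$ is finite and Eq.~\eqref{eq:intro} is false.
\end{proposition}

\begin{proof}
Choose $\alpha$ with $\max(4,p)<\alpha<5$. Let $u$ be uniform on $[-1,1]$, and set
\[
X=c\,|u|^{-1/\alpha},\qquad y=\operatorname{sign}(u)\,X,\qquad c=\sqrt{1-2/\alpha}.
\]
Then $X^2\geq c^2>1/2$, and $P(X^2\geq\tau)=(c^2/\tau)^{\alpha/2}$ for $\tau\geq c^2$. All moments of order less than $\alpha$ are finite. We have $E[X^2]=E[y^2]=1$, $C=0$ and $\Delta=E[X^4]<\infty$.

For $N\geq2$, write $G_N=g+h$ with $h=X(1)^2/N$. Then $g\geq1/4$, and $g$ is independent of $X(1)$. Averaging $C_N=R_N^2/G_N$ over the signs of the inputs, and using the symmetry between the samples, gives $N\,E[C_N]=E[X(1)^4/(g+h)]$. Therefore
\[
\Delta-N\,E[C_N]=\Delta\,E\Bigl[1-\frac1g\Bigr]+E\Bigl[X(1)^4\,\frac{h}{g(g+h)}\Bigr].
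\]
The first term is at most $4\Delta\,E|g-1|=\mathcal O(N^{-1/2})$ in absolute value. In the second term the integrand is nonnegative, and it is at least $N^2$ when $g\leq2\leq h$. Markov's inequality gives $P(g\leq2)\geq1/2$, so the second term is at least
\[
\frac{N^2}{2}\Bigl(\frac{c^2}{2N}\Bigr)^{\alpha/2}.
\]
Since $2-\alpha/2>-1/2$, we conclude that $N^{3/2}\bigl(\Delta/N-E[C_N]\bigr)\to\infty$.
\end{proof}

\section{Conclusion}

The bias of the empirical capacity is the expected part of the residual that the readouts fit by accident. On every dataset this part differs from $|s|^2$ by at most $6\delta^2\min(1,\delta)$, and the mean of $|s|^2$ is exactly $\Delta/N$. These facts give the expansion of \cite{RM} with an explicit remainder and the optimal moment exponent. As a consequence, the Richardson combination $2C_N-C_{N/2}$ used in \cite{RM} has, before thresholding, bias $\mathcal O(N^{-3/2})$ under fifth moments and $\mathcal O(N^{-2})$ for bounded readouts. Like the original result, ours concern independent samples. The inequality \eqref{eq:key} does not depend on how the samples are chosen, and so may also be useful for Sobol sampling and for reservoir computers.

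\end{document}
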